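# Sparse MLLE: Multiple Weights Using $d+2$ Neighbors Each

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified locally linear embedding (MLLE) describes a neighborhood of $k$ points by $k-d$ linearly independent weight vectors, each of which may involve all $k$ neighbors. We determine how sparse these vectors can be made. For every neighborhood they can be replaced by $k-d$ weight vectors with the same span and at most $d+2$ nonzero entries each. The local embedding cost changes by a factor polynomial in $d$ and in the condition number of the original weights, with no other dependence on $k$. With $d+1$ nonzero entries, a factor of order $\sqrt{k/d}$ is unavoidable on some neighborhoods whose original weights have condition number at most 2. The construction also gives every subspace of codimension $d$ a basis with at most $d+2$ nonzeros per vector and condition number polynomial in $d$.

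## 1 Introduction

Nonlinear dimensionality reduction methods such as locally linear embedding (LLE) [9] and local tangent space alignment [12] record linear relations among nearby data points. They then look for low dimensional coordinates that obey the same relations. LLE keeps one relation at each point. Zhang and Wang [11] identified this as a source of instability, and their MLLE keeps up to $k-d$ relations for $k$ neighbors on a $d$-dimensional manifold. Their local theory says that the corresponding weight vectors are almost optimal and numerically independent. Later work has varied the number of relations [7] or made a single weight vector sparse [3].

This paper concerns the number of neighbors that each relation has to involve. A point in $\mathbb R^d$ can be reconstructed from the $d+1$ vertices of a simplex, so the dense vectors of MLLE look wasteful. The difficulty is to keep a full set of $k-d$ sparse vectors numerically independent. The standard null space bases with $d+1$ nonzeros per vector have a condition number bound of order $\sqrt{dk}$ [4].

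We show that growth with $k$ is unavoidable for $d+1$ nonzeros, and that one more neighbor removes it. Thus $d+2$ is the exact threshold in every dimension. The sparse vectors still sum to one, their number is unchanged, and the geometry of the neighborhood enters the bound only through the condition number of the original weights. The result is structural: the polynomial in our bound has a large degree, and we claim no gain at the small values of $k$ used in practice.

## 2 The Sparse Combination Weights

Let $x$ have neighbors $x_1,\dots,x_k$, and put $G=[x_1-x,\dots,x_k-x]$. A *weight vector* is a vector $w\in\mathbb R^k$ with $\mathbf 1^Tw=1$. Fix $1\le s<k$ and write $d=k-s$. For the preferred choice of $s$ in [11], $d$ is the manifold dimension.

Let $V$ consist of right singular vectors of $G$ for the $s$ smallest of its $k$ singular values. Put $\alpha=\|V^T\mathbf 1\|/\sqrt s$, and let $H$ be a symmetric orthogonal matrix with $HV^T\mathbf 1=\alpha\mathbf 1$. Given an optimal or regularized weight vector $w$, MLLE uses the columns of

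$$W=(1-\alpha)\,w\mathbf 1^T+VH. \tag{2.1}$$

They are weight vectors, and

$$\|W\xi\|=\|\xi\|\quad\text{whenever }\mathbf 1^T\xi=0. \tag{2.2}$$

In particular $W$ has full column rank. We write $\operatorname{cond}(W)=\sigma_{\max}(W)/\sigma_{\min}(W)$.

Suppose for example that $G$ has rank $d$, $s\ge2$, and $y=VV^T\mathbf 1\ne0$. Take the optimal vector $w=w^*=y/\|y\|^2$. Then $W\mathbf 1=sw^*$ has norm $\sqrt s/\alpha$ and is orthogonal to $W\xi$ for $\xi\perp\mathbf 1$. Hence

$$\operatorname{span}(W)=\operatorname{null}(G),\qquad \operatorname{cond}(W)=\max(\alpha,1/\alpha). \tag{2.3}$$

Even in this flat case, weights supported on simplices can be far worse than (2.1).

**Theorem 2.1** *Let $d\ge1$ and $k=d\nu$ with $\nu\ge4$ even. There is a neighborhood of $k$ points in $\mathbb R^d$ for which the matrix (2.1) with $w=w^*$ has $\operatorname{cond}(W)\le2$, while every basis of $\operatorname{span}(W)$ with at most $d+1$ nonzeros per vector has condition number at least $\frac12\sqrt{k/d}$.*

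*Proof.* Let $a_1,\dots,a_k$ list each of $\pm e_1,\dots,\pm e_d$ exactly $\nu/2$ times. We say that the index $j$ lies on the axis of $a_j$. Put

$$x=0,\qquad x_j=a_j+\delta^jg_j,$$

where the $g_j\in\mathbb R^d$ are fixed generic vectors and $\delta>0$ is small. The limit $G_0=[a_1,\dots,a_k]$ has rank $d$ and $G_0\mathbf 1=0$. So $\alpha\to\sqrt{\nu/(\nu-1)}$ as $\delta\to0$, and (2.3) gives $\operatorname{cond}(W)\le2$ for small $\delta$.

In a set $I$ of indices, call an index *surplus* if it is not the largest member of $I$ on its axis. For $|I|=d$, expand $\det[x_j]_{j\in I}$ by multilinearity. By genericity, a term is nonzero exactly when it uses at most one $a_j$ from each axis. The term of lowest order is therefore unique, and its exponent of $\delta$ is the sum of the surplus indices.

Now let $|I|=d+1$. For small $\delta$, the null vectors of $G$ supported on $I$ are the multiples of the vector of signed $d\times d$ minors. The set $I$ has a surplus index. Deleting an index $j$ lowers the sum of the surplus indices

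- by $j$, if $j$ is surplus;
- by the largest surplus index on its axis, if $j$ is not surplus and not alone on its axis;
- by zero otherwise.

The largest decrease occurs for exactly two choices: the largest surplus index, and the largest index on the same axis. Hence the normalized null vector tends to a vector with two nonzeros.

Suppose that for a sequence $\delta\to0$ there are bases violating the theorem. Scale them to have norm 1 and pass to a subsequential limit. We get a basis $B$ of $\operatorname{null}(G_0)$ with two nonzeros per column, $\|B\|=1$ and $\sigma_{\min}(B)^2\ge4/\nu$. After changing signs of coordinates, the columns belonging to one axis have the form $c_e(e_i-e_j)$. They span the zero-sum vectors on that axis, so their supports form a spanning tree on $\nu$ vertices.

Remove a vertex of this tree that leaves components of size at most $\nu/2$. The edges at that vertex satisfy $\sum c_e^2\le1$, and the component sizes add up to $\nu-1$. So some component $I$ is attached by an edge with $c_e^2\le|I|/(\nu-1)$. Let $f$ be the indicator of $I$ minus its mean on the axis, extended by zero. Then $f\in\operatorname{span}(B)$, $\|f\|^2\ge|I|/2$ and $\|B^Tf\|^2=c_e^2$. This gives $\sigma_{\min}(B)^2\le2/(\nu-1)<4/\nu$, a contradiction. $\square$

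The lower bound allows arbitrary scaling of the vectors. Our main theorem shows that with one more nonzero the growth in $k$ disappears, even when the vectors must sum to one. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 2.2** *Let $\mathcal N\subset\mathbb R^k$ be a subspace of codimension $d\ge1$ that contains a weight vector $w_0$ with $k\|w_0\|^2\le\mu$. Then $\mathcal N$ has a basis of weight vectors, each with at most $d+2$ nonzeros, whose singular values lie between $(2d\mu)^{-C}$ and $(2d\mu)^C$.*

Some dependence on $\mu$ is necessary. The mean of the columns of any such basis $W'$ is a weight vector in $\mathcal N$, so $\|W'\|^2\ge\mu(k-d)/k$ for the least admissible $\mu$. If the sums are not prescribed, no hypothesis is needed.

**Corollary 2.3** *Every subspace of $\mathbb R^k$ of codimension $d$, $1\le d<k$, has a basis with at most $d+2$ nonzeros per vector and condition number at most $(2d)^C$.*

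*Proof.* The projection of a random sign vector onto the subspace has mean squared norm $k-d$. After changing signs of coordinates, we may therefore assume that the projection $y$ of $\mathbf 1$ has $\|y\|^2\ge k-d$. Apply Theorem 2.2 with $w_0=y/\|y\|^2$ and $\mu=k/(k-d)\le d+1$. $\square$

## 3 Construction of the sparse weight vectors

This section proves Theorem 2.2. Note that $\mu\ge1$. We write $a\lesssim b$ for $a\le(2d\mu)^Cb$, and $a\approx b$ if also $b\lesssim a$. When a lemma has hypotheses of this form, the exponents in its conclusion depend only on those in its hypotheses. A matrix is *stable* if it has full column rank and all its singular values are $\approx1$. A matrix with no columns counts as stable.

By the Cauchy–Schwarz inequality, a matrix $X$ with at most $c$ nonzeros per column satisfies

$$\|X\|^2\le c\,\max_i\|e_i^TX\|^2. \tag{3.1}$$

Let $U\in\mathbb R^{k\times d}$ be an orthonormal basis of $\mathcal N^\perp$. Denote its rows by $u_i^T$, ordered so that $\rho_i=\|u_i\|$ is nonincreasing. Then $\sum\rho_i^2=d$ and $\rho_i^2\le d/i$. The projection of $\mathbf 1$ onto $\mathcal N$ has inner product 1 with $w_0$, so its squared norm is at least $k/\mu$. Equivalently,

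$$\|U^T\mathbf 1\|^2\le k(1-1/\mu). \tag{3.2}$$

A *pivot set* of a matrix $A$ with full column rank is a set $S$ of row indices that gives a nonsingular square submatrix. Let $F_S$ be the unique matrix with $A^TF_S=I$ whose rows vanish outside $S$. For a pivot set of $U$ we put

$$z_i^S=e_i-F_Su_i\in\mathcal N,\qquad \varphi_i^S=\mathbf 1^Tz_i^S=1-\mathbf 1^TF_Su_i,$$

and we drop the superscript when $S$ is clear.

A combination of two vectors $z_i$ has at most $d+2$ nonzeros. So does a combination of three, if one entry in $S$ cancels. We first construct a stable basis with $O(d)$ nonzeros per vector on a small subset of the indices. We then use the other indices to break each of its vectors into such two-term and three-term combinations.

### 3.1 A basis with $O(d)$ nonzeros per vector

The starting point is the zero-sum hyperplane.

**Lemma 3.1** *For $q=2^{h+1}-1$, $h\ge0$, there is a $q\times(q-1)$ matrix $D_q$ with $\mathbf 1^TD_q=0$, at most 6 nonzeros per column, at most 7 nonzeros per row, and singular values in $[\sqrt2-1,\,35]$.*

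*Proof.* Index the coordinates by the vertices of a complete binary tree with levels $0,\dots,h$. On each level $j\ge1$ place a graph of maximum degree at most 4 whose Laplacian $\mathcal L_j$ has second smallest eigenvalue at least $1/2$. Complete graphs serve for $j=1,2$. For $j\ge3$ we use the theorem of [8] that repeated 2-lifts of $K_{4,4}$ can be chosen to be Ramanujan. This gives 4-regular graphs on $2^j$ vertices with gap at least $4-2\sqrt3>1/2$.

Let $P$ copy the value at each vertex to its two children. For $f=(f_0,\dots,f_h)$ define

$$(D_q^Tf)_j=(I+4\mathcal L_j)f_j-Pf_{j-1},\qquad j=1,\dots,h.$$

Then $D_q^T\mathbf 1=0$, the sparsity bounds hold, and $\|D_q\|\le33+\sqrt2$.

The map splits orthogonally into its action on vectors of mean zero on every level and its action on vectors constant on every level. The first part is square and satisfies $\|D_q^Tf\|\ge(3-\sqrt2)\|f\|$. In orthonormal coordinates, the second is

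$$(c_0,\dots,c_h)\mapsto(c_j-\sqrt2\,c_{j-1})_{j=1}^h.$$

Its transpose is an isometry minus $\sqrt2$ times an isometry, and so is bounded below by $\sqrt2-1$. $\square$

Next we select many pivot sets without overusing any row.

**Lemma 3.2** *Let $n>0$, and let $A$ be a stable matrix with $\lesssim n$ rows $a_i^T$ and $d'$ columns, $1\le d'\le d+1$. Put $\omega_i=\max(1,\sqrt n\|a_i\|)$ and $\Omega=\operatorname{diag}(\omega_i)$. There is a list of $\approx n$ pivot sets of $A$, repetitions allowed, such that each index $i$ lies in at most $\lceil\omega_i^2\rceil$ members and $\|\Omega F_S\|\lesssim\sqrt n$ for every member $S$.*

*Proof.* Replace $a_i$ by $m_i=\lceil\omega_i^2\rceil$ copies of $a_i/\sqrt{m_i}$. This preserves $A^TA$ and produces $\lesssim n$ rows, each of squared norm at most $1/n$. Let $\lambda=\sigma_{\min}(A)^2$. As long as at most $\lambda n/2$ copies have been removed, the remaining matrix $A'$ has $\sigma_{\min}(A')^2\ge\lambda/2$.

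Choose a $d'\times d'$ submatrix $A_0$ of $A'$ with largest absolute determinant. By Cramer's rule the entries of $A'A_0^{-1}$ are at most 1 in modulus, so $\|A_0^{-1}\|\lesssim\sqrt n$. The rows of $A_0$ come from distinct indices, which form a pivot set $S$. The nonzero block of $F_S$ is $\operatorname{diag}(m_i^{-1/2})A_0^{-T}$, so $\|\Omega F_S\|\le\|A_0^{-1}\|$. Remove these $d'$ copies and repeat. We obtain $\lfloor\lambda n/(2d')\rfloor+1\approx n$ pivot sets. $\square$

For a set $M$ of indices, let $U_M$ consist of the corresponding rows of $U$. Let $\mathcal N_M$ be the space of vectors in $\mathcal N$ supported on $M$.

**Lemma 3.3** *Suppose $m\ge1$, $3m\le|M|\lesssim m$, and $U_M$ is stable. Then $\mathcal N_M$ has a stable basis $B$ with at most $48d$ nonzeros per column and $|B_{ij}|\rho_i\lesssim m^{-1/2}$ for all $i,j$.*

*Proof.* We first even out the row norms. Call $i\in M$ *large* if $m\rho_i^2/d>1$. For each large $i$ choose $q_i$ of the form $2^{h+1}-1$ with

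$$m\rho_i^2/d\le q_i\le3m\rho_i^2/d.$$

Since $\sum q_i\le3m$, we can form disjoint blocks in $M$, each consisting of a large index $i$ and $q_i-1$ indices that are not large. Let $R$ be the $|M|\times|M|$ matrix that equals $[q_i^{-1/2}\mathbf 1,\ D_{q_i}]^T$ on each block, with the first row assigned to $i$, and equals the identity elsewhere.

The matrix $R$ is stable, has at most 8 nonzeros per column, and satisfies $|R_{ij}|\rho_i\le35\sqrt{d/m}$. Thus $A=R^TU_M$ is stable and its rows satisfy $\|a_j\|\lesssim m^{-1/2}$.

Apply Lemma 3.2 to $A$ with $n=1/\max_j\|a_j\|^2\approx m$. Here all $\omega_j=1$, so the pivot sets are disjoint. Keep $q\approx m$ of them, with $q$ of the form $2^{h+1}-1$. Their matrices $F_1,\dots,F_q$ have disjoint supports and singular values $\approx\sqrt m$, where the lower bound follows from $\|a_j\|\lesssim m^{-1/2}$. Hence

$$B_1=m^{-1/2}[F_1,\dots,F_q](D_q\otimes I_d)$$

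is stable and has at most $6d$ nonzeros per column. Also $A^TB_1=m^{-1/2}(\mathbf 1^TD_q)\otimes I_d=0$.

Distribute the remaining indices $j\in M$ evenly among the $q$ pivot sets. If $j$ is assigned to the $t$-th set, append the column $e_j-F_ta_j$. Each set receives $\lesssim1$ indices. With the pivot rows listed first, the resulting matrix has the form

$$B'=\begin{bmatrix}B_1&X\\0&I\end{bmatrix},\qquad\|X\|\lesssim1.$$

It is stable, has $|M|-d$ columns, and satisfies $A^TB'=0$. Take $B=RB'$. The stated bounds follow from those for $R$, since each column of $B'$ has at most $6d$ nonzeros, all $\lesssim1$ in modulus. $\square$

### 3.2 Determination of the scale and the auxiliary indices

A stable cancellation needs rows of comparable size, and the norms $\rho_i$ may vary widely. The next lemma finds a suitable scale. It also supplies indices $v$, called *carriers*, for which $z_v$ can be safely normalized to a weight vector.

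**Lemma 3.4** *There are numbers $n,\rho$ with $1/2\le n\le k$ and $k^{-1/2}\lesssim\rho\lesssim n^{-1/2}$, and a list $\mathcal S$ of $\approx n$ pivot sets of $U$, with the following properties. Put $\omega_i=\max(1,\sqrt n\rho_i)$ and $\Omega=\operatorname{diag}(\omega_i)$.*

*(a) Each index $i$ lies in $\lesssim\omega_i^2$ members of $\mathcal S$, and $\|\Omega F_S\|\lesssim\sqrt n$ for $S\in\mathcal S$.*

*(b) Each $S\in\mathcal S$ has a set $K_S$ of $\gtrsim k$ carriers $v$, which satisfy $\rho_v\lesssim k^{-1/2}$ and $|\varphi_v^S|\gtrsim1$.*

*(c) Each $S\in\mathcal S$ has a set $L_S$ of $\gtrsim n$ indices with $\|u_a-u_v\|\approx\rho$ for all $a\in L_S$ and $v\in K_S$.*

*Proof.* Let $\beta=(2d\mu)^{C_1}\ge64d\mu$, where the absolute constant $C_1$ is fixed in Case 1. Put $\mathcal H=\{i:\rho_i^2>\beta/k\}$, so that $|\mathcal H|\le dk/\beta$.

*Case 1: $\sum_{i\in\mathcal H}u_iu_i^T\succeq I/(16\mu)$.* Put $\hat\rho_i=\rho_i$ for $i\in\mathcal H$, and $\hat\rho_i=0$ for all other positive integers $i$. Let $n$ be the largest of $1,2,4,\dots$ with $\hat\rho_{2n}>\hat\rho_n/2$. If there is none, let $n=1/2$. In either case $2n\in\mathcal H$.

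By maximality, $\hat\rho_{2^j\cdot2n}^2\le4^{-j}d/(2n)$ for $j\ge0$. Therefore

$$\sum_{i>2^h\cdot2n}\hat\rho_i^2\le2d\cdot2^{-h}.$$

Take $64d\mu\le2^h<128d\mu$. The rows $i\in\mathcal H$ with $i\le2^h\cdot2n$ then form a stable matrix with $\lesssim n$ rows. Lemma 3.2 gives a list satisfying (a), with exponents independent of $C_1$.

Let $K_S=\{v:\rho_v^2\le2d/k\}$, which has at least $k/2$ elements. For $v\in K_S$,

$$|1-\varphi_v^S|\le\sqrt d\,\|F_S\|\rho_v\lesssim\sqrt{n/k}\lesssim\beta^{-1/2},$$

again with exponents independent of $C_1$. Fix $C_1$ so large that this bound is at most $1/2$. This proves (b).

For (c), take $L_S=\{a:n<a\le2n\}$ and $\rho=\rho_{2n}$. Then $\beta/k<\rho^2\le d/(2n)$. Moreover $\rho\le\rho_a\le2\rho$ on $L_S$, while $\rho_v\le\rho/2$ on $K_S$.

*Case 2: some unit vector $f\in\operatorname{span}(U)$ has $\sum_{i\in\mathcal H}f_i^2<1/(16\mu)$.* Take $n=k$ and $\rho=k^{-1/2}$. By (3.2) the matrix $[k^{-1/2}\mathbf 1,\ U]$ is stable. Apply Lemma 3.2 to it, obtaining $q\approx k$ pivot sets of size $d+1$. The factors $\omega_i$ for this matrix are within a factor $\sqrt2$ of those for $U$.

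For one such set, write its matrix as $[\sqrt k\,y,\ F]$. Then

$$y\in\mathcal N,\quad\mathbf 1^Ty=1,\quad U^TF=I,\quad\|\Omega y\|\lesssim1,\quad\|\Omega F\|\lesssim\sqrt k.$$

Some index $v$ has $|y_v|\ge1/(d+1)$, and hence $\omega_v\lesssim1$. Deleting $v$ leaves a pivot set $S$ of $U$, with

$$F_S=F-y\,e_v^TF/y_v,\qquad z_v^S=y/y_v.$$

So $\|\Omega F_S\|\lesssim\sqrt k$ and $|\varphi_v^S|=1/|y_v|\gtrsim1$. In this way we get pairs $(S_1,v_1),\dots,(S_q,v_q)$, and the sets $S_t$ satisfy (a).

To find many carriers for one pivot set, consider the $q\times q$ matrix $\Psi_{tj}=\varphi^{S_t}_{v_j}$. Its entries are $\lesssim1$ in modulus, and its diagonal entries are $\gtrsim1$ in modulus. Its rows are affine functions of $u_{v_j}$, so they lie in a subspace of dimension at most $d+1$. Let $\Pi$ be the orthogonal projector onto that subspace. At least half of the indices $t$ have $\Pi_{tt}\le2(d+1)/q$, and we keep only these sets $S_t$. For them,

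$$\Psi_{tt}^2\le\Pi_{tt}\sum_j\Psi_{tj}^2\qquad\text{gives}\qquad\sum_j\Psi_{tj}^2\gtrsim q.$$

Hence $|\Psi_{tj}|\gtrsim1$ for $\gtrsim q$ values of $j$. An index $v$ occurs $\lesssim\omega_v^2\lesssim1$ times among the $v_j$. This proves (b).

For (c), let $c$ be a median entry of $(f_i)_{i\notin\mathcal H}$. At least $k/4$ entries of $f$ have modulus at least $|c|$, so $c^2\le4/k$. Since $|\mathcal H|\le k/(64\mu)$, we get $\sum_{i\in\mathcal H}(f_i-c)^2\le1/(4\mu)$. On the other hand, (3.2) gives $\|f-c\mathbf 1\|^2\ge1/\mu$. Thus

$$\sum_{i\notin\mathcal H}(f_i-c)^2\ge\frac3{4\mu},$$

and each term is at most $4\beta/k$. It follows that at least $k/(8\mu\beta)$ indices outside $\mathcal H$ have $|f_i-c|\ge\delta$, where $\delta=(4\mu k)^{-1/2}$. After changing the signs of $f$ and $c$ if necessary, both sets

$$\{i\notin\mathcal H:f_i\ge c+\delta\},\qquad\{i\notin\mathcal H:f_i\le c\}$$

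have $\gtrsim k$ elements.

Every value $f_v$ is at distance at least $\delta/2$ from all values of $f$ on one of these two sets. For each $S$, one of the sets serves at least half of $K_S$. Call it $L_S$, and keep only those carriers. Then $\delta/2\le\|u_a-u_v\|\lesssim k^{-1/2}$, which proves (c). $\square$

Property (a) has two consequences. First, $p=\sum_{i\in S}(F_Sp)_iu_i$ and $\rho_i\le\omega_i/\sqrt n$ give

$$\|\Omega F_Sp\|\approx\sqrt n\,\|p\|\qquad(p\in\mathbb R^d). \tag{3.3}$$

Second, let each column of a matrix $X$ be assigned to a member $S$ of the list and have the form $F_Sp$. Then

$$\sum_{\text{columns assigned to }S}\|p\|^2\lesssim\frac1n\ \text{ for every member }S\quad\Longrightarrow\quad\|X\|\lesssim1. \tag{3.4}$$

Indeed, each member containing $i$ contributes $\lesssim\omega_i^{-2}$ to the squared norm of row $i$. There are $\lesssim\omega_i^2$ such members, so (3.1) applies.

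We can now produce the three-term combinations.

**Lemma 3.5** *Let $S\in\mathcal S$. From any $d+1$ disjoint pairs $(v,a)\in K_S\times L_S$ of indices outside $S$, one can select three indices $i_1,i_2,i_3$ and form vectors*

$$\zeta=\sum_{j=1}^3\xi_jz_{i_j},\qquad y=\sum_{j=1}^3\eta_jz_{i_j},$$

*such that $|\xi_j|\approx1$, $|\eta_j|\lesssim1$, $\mathbf 1^Ty=1$, and both vectors vanish at a common index of $S$.*

*Proof.* Put $g=F_S^T\mathbf 1$ and $\tau(i)=(\sqrt n\rho)^{-1}\Omega F_Su_i$. Indices in $K_S\cup L_S$ have $\rho_i\lesssim\rho$, so $\|\tau(i)\|$, $\|g\|\rho_i$ and $|\varphi_i|$ are all $\lesssim1$.

For a pair $(v,a)$ let $p=\varphi_vu_a-\varphi_au_v$. From $\varphi_i=1-g^Tu_i$ we obtain $g^Tp=\varphi_v-\varphi_a$, and hence

$$(I-u_vg^T)p=\varphi_v(u_a-u_v).$$

Therefore $\|p\|\gtrsim\rho$. By (3.3), there is an index $h\in S$ for which

$$\Delta=\varphi_v\tau_h(a)-\varphi_a\tau_h(v)$$

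satisfies $|\Delta|\gtrsim1$. In particular $|\tau_h|\approx1$ for at least one member of the pair. The vector

$$y=\big(\tau_h(a)z_v-\tau_h(v)z_a\big)/\Delta$$

has sum 1 and vanishes at $h$.

Two of the $d+1$ pairs have the same $h$. Take $y$ from the first of them, and name its members $i_1,i_2$ so that $|\tau_h(i_2)|\approx1$. Let $i_3$ be a member of the second pair with $|\tau_h(i_3)|\approx1$. Put $\xi_1=1$, and choose $\xi_2=\pm1$ with $\xi_2\tau_h(i_1)\tau_h(i_2)\ge0$. Then

$$\xi_3=-\big(\tau_h(i_1)+\xi_2\tau_h(i_2)\big)/\tau_h(i_3)$$

has modulus $\approx1$ and makes $\zeta$ vanish at $h$. $\square$

We call $\zeta$ a *junction*. The union of the supports of $\zeta$ and $y$ has at most $d+2$ elements.

### 3.3 Assembly of the weight matrix

We build a basis $Z$ of $\mathcal N$. Each column comes with a *companion* weight vector in $\mathcal N$, and the two together use at most $d+2$ indices. The companions form a matrix $Y$, which is used in the last step to normalize the column sums.

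**Algorithm (Sparse multiple weights).**

1. Take the objects of Lemma 3.4. Let $\nu$ be the smallest size of any set $K_S$ or $L_S$, and put
$$\ell=48d,\qquad m=\min\Big(|\mathcal S|,\ \Big\lfloor\frac{\nu}{(5\ell+2)(d+3)}\Big\rfloor\Big).$$

   1.1 If $m=0$, keep one member $S$ of $\mathcal S$, set $M=S$, and let $B$ have no columns.

   1.2 Otherwise keep $m$ members of $\mathcal S$. Let $M$ be their union together with $\{1,\dots,3m\}$, and take $B$ from Lemma 3.3.

2. Distribute the columns of $B$ evenly among the kept members. Treat each column $b$, with its pivot set $S$, as follows. An index is *fresh* if it lies outside $M$ and has not yet been used.

   2.1 Take a tree with $\ell$ leaves and $\ell-2$ vertices of degree three. Since $U^Tb=0$, we have $b=\sum_ib_iz_i$. Label the leaf ends of the edges by the terms of this sum, padding with zero terms.

   2.2 At each inner vertex form a junction on three fresh indices, and append it to $Z$ with the companion from Lemma 3.5. Label the three edge ends at this vertex by $-\xi_jz_{i_j}$, $j=1,2,3$.

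   2.3 For each edge take a fresh carrier $v\in K_S$. If its ends have labels $\chi$ and $\chi'$, append the columns $\chi+z_v$ and $\chi'-z_v$, both with companion $z_v/\varphi_v$.

3. Give each unused index $j\notin M$ the load $\rho_j^2+1/k$, and assign these indices one at a time to a kept member $S$ of least total load. Append the column $z_j^S$ with companion $z_v^S/\varphi_v^S$, where $v$ is a carrier in $K_S$ used least often so far in this step.

4. Put $\theta=\sigma_{\min}(Z)/(2\|Y\|)$. For each column $z$ with companion $y$, let $\varepsilon=1$ if $\mathbf 1^Tz\ge0$ and $\varepsilon=-1$ otherwise. Output
$$w'=\frac{z+\varepsilon\theta y}{\mathbf 1^Tz+\varepsilon\theta}.$$

*Proof of Theorem 2.2.* We first check that Steps 1 and 2 can be carried out. Since $\nu\gtrsim n$, the case $m=0$ forces $n\approx1$, and otherwise $m\approx n$. In both cases $\approx n$ members are kept, and $\rho_j^2\lesssim1/n$ for $j\notin M$.

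Let $m\ge1$. Then $3m\le|M|\le(d+3)m$. For a unit vector $p$, apply (3.4) to the $m$ columns $F_Sp/\sqrt m$. It shows that $f=\frac1m\sum_SF_Sp$ has norm $\lesssim1$. This vector is supported on $M$ and satisfies $U^Tf=p$, so $1\le\|U_Mp\|\,\|f\|$. Thus $U_M$ is stable and Lemma 3.3 applies.

Each tree has $2\ell-3$ edges. It uses $5\ell-9$ fresh indices and produces a *group* of $5\ell-8$ columns. At most $(5\ell+1)(d+3)m$ indices ever cease to be available, counting those in $M$. So every $K_S$ and $L_S$ always contains $d+1$ fresh indices. These two sets are disjoint by Lemma 3.4(c), and Lemma 3.5 applies at every inner vertex. Since $B$ has $|M|-d$ columns, $Z$ has $(|M|-d)+(k-|M|)=k-d$ columns.

*Upper bounds.* By construction, each column of $Z$ or $Y$ has the form $\sum_if_iz_i^S=f-F_SU^Tf$, where $f$ has at most three nonzeros. Consider the matrix of these vectors $f$.

For $Z$, a row indexed by $i\in M$ contains only the entries of row $i$ of $B$. Every other row has at most two nonzeros, each $\lesssim1$ in modulus. For $Y$, all entries are $\lesssim1$ in modulus and each row has $\lesssim1$ nonzeros, because Step 3 uses a carrier at most $1+k/\min_S|K_S|$ times. By (3.1), both matrices have norm $\lesssim1$.

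In Step 2, each kept member receives $\lesssim1$ columns. For these columns and their companions, $\|U^Tf\|\lesssim n^{-1/2}$ by Lemmas 3.3 and 3.4. In Step 3, each load is $\lesssim1/n$ and the loads add up to at most $d+1$, so each member receives total load $\lesssim1/n$. There $\|U^Tf\|^2=\rho_j^2$ for a column and $\|U^Tf\|^2\lesssim1/k$ for its companion. Hence (3.4) applies to the vectors $F_SU^Tf$, and

$$\|Z\|\lesssim1,\qquad\|Y\|\lesssim1.$$

*Lower bound.* The columns of the group formed from $b$ add up to $b$. Each fresh index of the group occurs in exactly two of its columns, with opposite entries of modulus $\approx1$. Joining these two columns for each fresh index gives a tree on the group. So the rows of the group at its fresh indices form the incidence matrix of this tree, with rows scaled by factors of modulus $\approx1$. The tree has $\lesssim1$ vertices. Summing differences along paths shows that this matrix is bounded below by $\gtrsim1$ on vectors of mean zero.

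Write a coefficient vector as $\xi=\xi'+\xi''$. Here $\xi'$ is constant on each group and zero on the columns of Step 3, while $\xi''$ has mean zero on each group. The rows of $Z$ outside $M$ form a block diagonal matrix, made of the scaled incidence matrices and an identity block. This matrix annihilates $\xi'$, and so

$$\|\xi''\|\lesssim\|Z\xi\|.$$

If $c$ lists the constants of $\xi'$, then $Z\xi'=Bc$. Since $B$ is stable,

$$\|\xi'\|\lesssim\|c\|\lesssim\|Bc\|\le\|Z\xi\|+\|Z\|\,\|\xi''\|\lesssim\|Z\xi\|.$$

Thus $Z$ is a stable basis of $\mathcal N$.

*Normalization.* A companion has norm at least $(d+2)^{-1/2}$, so $\theta\approx1$. Adding the vectors $\varepsilon\theta y$ perturbs $Z$ by a matrix of norm $\sigma_{\min}(Z)/2$, which preserves stability. The new columns lie in $\mathcal N$ and have at most $d+2$ nonzeros. Their sums have modulus at least $\theta$ and $\lesssim1$. Dividing by these sums gives a stable basis of weight vectors. $\square$

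## 4 An analysis of MLLE with sparse weights

Now let each data point $x_i$ have a neighbor set $J_i$ of size $k_i$. Let $W_i$ be its matrix (2.1), formed from any weight vector $w_i$ and any $1\le s_i<k_i$. Put $d_i=k_i-s_i$ and $\kappa_i=\operatorname{cond}(W_i)$. For an embedding $T=[t_1,\dots,t_N]$, the MLLE cost is

$$E(T)=\sum_iE_i(T)=\operatorname{Tr}(T\Phi T^T),\qquad E_i(T)=\big\|[t_j-t_i]_{j\in J_i}W_i\big\|_F^2.$$

Primes denote the same quantities formed from other weight matrices $W_i'$.

**Theorem 4.1** *For every data set and every $i$ there is a matrix $W_i'$ of $s_i$ weight vectors, each with at most $d_i+2$ nonzeros, such that*

$$\Lambda_i^{-1}E_i(T)\le E_i'(T)\le\Lambda_iE_i(T)\quad\text{for all }T, \tag{4.1}$$

*where $\Lambda_i=(2d_i\kappa_i)^C$. Each column $w'$ of $W_i'$ satisfies*

$$\|G_iw'\|\le|1-\alpha_i|\,\|G_iw_i\|+\Lambda_i\,\sigma_{d_i+1}(G_i). \tag{4.2}$$

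*If only $d_i+1$ nonzeros are allowed, then (4.1) forces $\Lambda_i\ge\frac14\sqrt{k_i/d_i}$ for the neighborhoods of Theorem 2.1.*

*Proof.* Drop the index $i$. If $s=1$, take $W'=W$. Otherwise (2.2) gives $\sigma_{\min}(W)\le1\le\sigma_{\max}(W)$, so $\|W\|\le\kappa$ and $\|W^+\|\le\kappa$. The weight vector $w_0=W\mathbf 1/s$ satisfies $k\|w_0\|^2\le(d+1)\kappa^2$.

Apply Theorem 2.2 to $\operatorname{span}(W)$, and write the resulting basis as $W'=WQ$. Both $Q=W^+W'$ and $Q^{-1}=(W')^+W$ have norm at most $(2d\kappa)^C$, which gives (4.1). A column $\xi$ of $Q$ has sum 1, so $W\xi=(1-\alpha)w+VH\xi$. Since $\|GV\|=\sigma_{d+1}(G)$, this gives (4.2).

Conversely, (4.1) means $\Lambda^{-1}WW^T\preceq W'(W')^T\preceq\Lambda WW^T$. So $W'$ is a basis of $\operatorname{span}(W)$ with $\operatorname{cond}(W')\le\Lambda\operatorname{cond}(W)$. The last claim now follows from Theorem 2.1. $\square$

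Inequality (4.2) is the sparse counterpart of the approximate optimality in [11, Theorem 2.2], and $\kappa_i$ is the quantity estimated in [11, Theorem 2.3].

With $\Lambda=\max_i\Lambda_i$, summing (4.1) gives $\Lambda^{-1}\Phi\preceq\Phi'\preceq\Lambda\Phi$. The two alignment matrices therefore have the same null space, and their ordered eigenvalues agree within a factor $\Lambda$.

Consider data from a $d$-dimensional isometric manifold, with centered and orthonormalized true coordinates $T^*$. Let $\Pi'$ project onto eigenvectors of $\Phi'$ for its $d+1$ smallest eigenvalues. If the $(d+2)$-nd smallest eigenvalue $\lambda_{d+2}(\Phi)$ is positive, then

$$\|T^*(I-\Pi')\|_F^2\le\frac{E'(T^*)}{\lambda_{d+2}(\Phi')}\le\Lambda^2\,\frac{E(T^*)}{\lambda_{d+2}(\Phi)}.$$

So any recovery bound for MLLE obtained by comparing the cost of the true coordinates with this eigenvalue carries over to the sparse weights, with an extra factor $\Lambda^2$.

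The lower bound in Theorem 4.1 concerns a single term $E_i$. It does not exclude that sparse weights from overlapping neighborhoods compensate for one another in the total cost.

## 5 Comparison to earlier sparse null space bases

Sparse null space bases were studied combinatorially by Coleman and Pothen [2]. Scott and Tůma [10] give practical methods for wide matrices that balance sparsity against stability.

The closest general guarantees that we know come from subset selection. A pivot set of maximal volume gives the basis $\{z_i^S:i\notin S\}$, with $d+1$ nonzeros per vector and condition number at most $\sqrt{1+d(k-d)}$; see Gu and Eisenstat [4]. Lemma 3.2 uses the same classical volume argument. Theorem 2.1 shows that for fixed $d$ the order $\sqrt k$ is optimal among all bases with $d+1$ nonzeros, including those that share no pivot set.

Selecting $m\ge2d$ common indices by the method of Avron and Boutsidis [1] gives $m+1$ nonzeros and a bound of order $\sqrt{k/m}$. That bound is independent of $k$ only when $m$ is proportional to $k$. Corollary 2.3 obtains independence of $k$ with $d+2$ nonzeros.

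For the zero-sum hyperplane, the sparsified Cholesky factorization of Lee, Peng and Spielman [6], applied to the complete graph, gives a basis with bounded condition number and $O(k)$ nonzeros in total. Their use of sparse graphs on geometrically shrinking levels is the nearest precedent that we know for Lemma 3.1. Breaking a long linear equation into short ones by auxiliary variables is also standard, and Kyng and Zhang [5] carry out such reductions with control of the conditioning. In our problem no variables can be added. The neighbors themselves must serve as auxiliary variables, which is the purpose of Lemmas 3.4 and 3.5.

We have not optimized the exponent $C$. Whether the bound in Corollary 2.3 must grow with $d$ at all is left open.
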